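\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\def\1{\mathbf{1}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\e{\varepsilon}
\def\iy{\infty}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cP{\mathcal{P}}
\def\Fb{\overline{F}}
\def\qed{\hfill\vrule height5pt width5pt depth0pt\medskip}
\newcommand{\proof}{\noindent {\bf Proof:\ }}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Proposition}[Definition]{Proposition}
\newtheorem{Remark}[Definition]{Remark}
\newtheorem{Example}[Definition]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Subexponential asymptotics and duality\\ for ruin of an insurance network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study simultaneous ruin of $d$ insurers bound by a risk diversifying treaty, that is, a random walk regulated in $\R^d_+$ by a Harrison--Reiman matrix $R$. Claims come from finitely many sources, each shared among the companies in fixed proportions, and every company satisfies the net profit condition. For an irreducible treaty and arbitrary subexponential integrated tails we find the exact asymptotics of the ruin probability, uniformly in the direction of the initial capital. The answer is an integral over minimal ruinous sets of large claims, with at most one claim from each source. Under further conditions it extends to reducible treaties in which one source can ruin all companies. A single large claim does not suffice in general: for Weibull claims of common shape $\beta<1$ and capital $ua$ the ruin probability is asymptotic to $Cu^{r(1-\beta)}\exp(-Iu^\beta)$, where the number $r$ of large claims can equal $d$.

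We also show that the dual storage network, with reflection matrix $R^{-1}$, has a limiting distribution if all companies can make a profit in the same period. In that case, for irreducible treaties, its tail has the order of the ruin probability. The two are asymptotically equal for regularly varying claims, but need not be for Weibull claims.
\end{abstract}

\section{Introduction}

The basic result on ruin caused by large claims is due to Veraverbeke \cite{V1977} and Embrechts and Veraverbeke \cite{EV1982}. Suppose a company has capital $a$, mean profit $\mu>0$ per claim, and a claim distribution $F$ with subexponential integrated tail. Then its ruin probability satisfies
\begin{equation}\label{EV}
\psi(a)\sim\int_0^\iy \Fb(a+\mu t)\,dt,\qquad a\to\iy .
\end{equation}
In words, the surplus follows its mean until one claim wipes it out. No regularity of $F$ is required beyond subexponentiality, and for Poisson arrivals that condition is also necessary.

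Ramasubramanian \cite{Ra2012,Ra2014} posed the ruin problem for a network of $d$ companies under a risk diversifying treaty. When Company $i$ has a deficit, Company $j$ pays a fraction $P_{ij}$ of it and the shareholders pay the rest. The surplus vector then solves a Skorokhod problem in the orthant with reflection matrix $R=I-P^t$. The network is ruined when all companies are in deficit at once. To compute the probability of this event, \cite{Ra2014} introduces a time reversed storage network with reflection matrix $R^{-1}$, and leaves open when that network has a limiting distribution. The duality and Pollaczek--Khinchine identities stated there cannot be used as they stand. At $a=0$, Theorems 3.6 and 3.7 of \cite{Ra2014} equate the probability of ruin with that of ruin at the first claim, which is too small even for $d=1$. We take from that paper the model and its elementary properties only.

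In this paper we prove the analogue of \eqref{EV} for such networks. Let the surplus follow its mean drift, and insert claims of sizes $x_k$ at times $t_k$, at most one from each source $k$. Call this scenario minimal if it ruins the network and no part of it does. Deciding this takes finitely many linear complementarity problems. Let source $k$ have frequency $p_k$ and claim law $F_k$, and let $\kappa$ be a small constant. Under hypotheses (H1)--(H5) below, Theorem~\ref{Th:main} states that
\begin{equation}\label{intro}
\psi(a)\sim\sum_{J}\int \1\{(t_k,x_k)_{k\in J}\mbox{ is minimal}\}\prod_{k\in J}\1\{x_k>\kappa t_k\}\,p_k\,dt_k\,F_k(dx_k),
\end{equation}
where $J$ runs over the nonempty sets of heavy tailed sources. For an irreducible treaty the only assumption on these sources is the one in \eqref{EV}. Their tails need not be comparable, and $a$ may tend to infinity in any manner.

The terms with $|J|\geq2$ cannot be left out. For Weibull claims they may dominate, and we evaluate them in Theorem~\ref{Th:weib}. We then return to duality. Theorem~\ref{Th:limit} shows that the storage network is tight under the net profit condition, and that it converges if all companies can profit in the same period. This answers the question of \cite{Ra2014} whenever interarrival times are unbounded. For irreducible treaties, Theorem~\ref{Th:dual} shows that the tail of the limit law has the order of $\psi(a)$, and gives a condition for asymptotic equality. Example~\ref{Ex:two} shows that such equality can fail.

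Earlier work on multivariate ruin with heavy tails mostly concerns unregulated walks. Regularly varying claims are treated in \cite{HLMS2005}, and events needing several regularly varying jumps in \cite{RBZ2019}; see \cite{DF2026} for recent work on L\'evy driven insurance models. The subexponential theory of \cite{SS2016} covers ruin sets with convex complement, which excludes simultaneous ruin. In \cite{FKPR2017} two companies share one stream of subexponential claims. For networks, \cite{BF2004} obtains subexponential asymptotics governed by one jump, and \cite{BRZ2022} obtains logarithmic asymptotics for fluid networks with Weibull input. The closest exact result known to us is the formula with two large jumps for the two server queue in \cite{FK2006}. We know of no earlier exact subexponential asymptotics for simultaneous ruin under oblique reflection.

As in \cite{BF2004,FK2006}, we enclose the rare event in events about maxima of scalar walks and apply one dimensional theorems to these. Two facts let us do so with several jumps and no regularity of the tails. The enclosing events are increasing in independent maxima, so the sources can be examined one at a time. And the set of scenarios on the verge of ruin is shown to be small by integrating over the claim times, with the claim sizes held fixed.

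Section 2 contains the sample path results. Section 3 proves \eqref{intro}, treats Weibull claims and duality, and ends with examples.

\subsection{Hypotheses}

Notation: For $x,y\in\R^d$, $x\geq y$ and $x\gg y$ mean $(x)_i\geq(y)_i$ and $(x)_i>(y)_i$, respectively, for all $i$. We write $|x|=\max_i|(x)_i|$ and $\1=(1,\dots,1)$. Suprema of vectors are coordinatewise. The relation $f\asymp g$ means that $f/g$ is eventually bounded away from $0$ and $\iy$. The letter $C$ denotes constants depending only on the model and on the number $\kappa$ fixed below.

For a law $F$ on $[0,\iy)$ with mean $m\in(0,\iy)$ and tail $\Fb$, the integrated tail law $F^I$ has density $\Fb/m$. A law $F$ with unbounded support is subexponential if $\overline{F*F}(x)\sim2\Fb(x)$, and strongly subexponential if $\int_0^x\Fb(x-u)\Fb(u)\,du\sim2m\Fb(x)$. The second property implies that $F$ and $F^I$ are subexponential. It holds for Pareto laws with finite mean, lognormal laws and heavy tailed Weibull laws. Subexponential laws are long tailed, that is, $\Fb(x+1)\sim\Fb(x)$. See \cite{FKZ2013}.

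\begin{description}
\item[(H1)] $R=I-P^t$, where $P$ is a nonnegative $d\times d$ matrix with zero diagonal and spectral radius less than $1$.

\item[(H2)] The increments $U_n=cA_n-X_nb_{K_n}$ are built from i.i.d.\ triples $(A_n,K_n,X_n)$. Here $c\gg0$ is the premium rate, and the interarrival time $A_n>0$ is integrable and independent of $(K_n,X_n)$. The source $K_n$ equals $k\in\{1,\dots,q\}$ with probability $p_k>0$. Given $K_n=k$, the claim $X_n\geq0$ has law $F_k$ with finite mean $m_k$. The vectors $b_k\in\R^d_+\setminus\{0\}$ are fixed. We put $g_k=R^{-1}b_k$.

\item[(H3)] $\mu=\E U_1\gg0$ (the net profit condition).

\item[(H4)] The sources fall into three classes. A \emph{light} source has a finite exponential moment. A \emph{systemic} source, $k\in\cC$, has $g_k\gg0$ and $F^I_k$ subexponential. A \emph{local} source, $k\in\cD$, has $F_k$ strongly subexponential. The class $\cC$ is nonempty.

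\item[(H5)] The set $\cI=\{i:(g_k)_i=0\mbox{ for all }k\in\cD\}$ is nonempty.
\end{description}

Sources in $\cH=\cC\cup\cD$ are called heavy. For $a\in\R^d_+$ put $\hat a=R^{-1}a$ and $\|a\|=\max_{i\in\cI}(\hat a)_i$. By $a\to\iy$ we mean $\|a\|\to\iy$. We fix any $\kappa>0$ such that
\begin{equation}\label{kappa}
2\kappa\sum_{k\in\cH}b_k\ll\mu .
\end{equation}

\begin{Remark}{\rm (i) We have $R^{-1}=\sum_{n\geq0}(P^t)^n\geq I$. If $P$ is irreducible, then $g_k\gg0$ for every $k$. In that case $\cD=\varnothing$, (H5) is automatic, and $a\to\iy$ means $|a|\to\iy$.

(ii) The renewal and Cram\'er--Lundberg networks of \cite[Example 3.13]{Ra2014} have $q=d$, with $b_k$ the $k$-th unit vector. That paper assumes $g_i\gg0$ for some company $i$. Positivity of the entries of $R^{-1}$ is a transitive relation, so $(g_k)_i>0$ then implies $g_k\gg0$. Hence (H4) and (H5) hold for all the treaties admitted there when the claims are strongly subexponential, and $(a)_i\to\iy$ implies $a\to\iy$. Additional sources can be used to describe common shocks.}
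\end{Remark}

\section{Deterministic setup}

In this section we analyse paths made of a linear drift and a few claims. We also compare the insurance and storage networks path by path.

\subsection{Skorokhod problem and ruin}

The following facts are standard; see \cite{HR1981,KW1996}, \cite[Section 14.2]{W2002} and \cite[Theorem 2.1]{Ra2014}.

\begin{Theorem}\label{Th:sp} Assume (H1).

(i) For $x\in\R^d$ the linear complementarity problem (LCP) $z=x+Ry$, $y\geq0$, $z\geq0$, $\langle y,z\rangle=0$ has a unique solution. The map $\pi:x\mapsto z$ is continuous, piecewise linear, positively homogeneous and order preserving.

(ii) Let $a\in\R^d_+$, and let $s$ be an r.c.l.l.\ path with $s(0)=0$. There is a unique pair $(y,z)$ with $z=a+s+Ry\geq0$, $y$ nondecreasing from $0$, and $\int(z)_i\,d(y)_i=0$ for all $i$. It satisfies $z(t)=\pi(z(t-)+\Delta s(t))$.

(iii) For two inputs with the same $a$, $\sup_{u\leq t}|z(u)-z'(u)|\leq C\sup_{u\leq t}|s(u)-s'(u)|$.

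(iv) $y(t)\leq R^{-1}\sup_{u\leq t}(-s(u))$.
\end{Theorem}

Sequences are treated as step paths. As in \cite{Ra2014}, \emph{ruin} at time $t$ means $z(t)=0$, and \emph{ss-ruin} means $\Delta y(t)\gg0$. The second implies the first. Uniqueness for the LCP shows that $\pi(x)=0$ if and only if $R^{-1}x\leq0$, and that
\begin{equation}\label{ss}
\mbox{ss-ruin at }t\quad\Longleftrightarrow\quad -R^{-1}\Delta s(t)\gg R^{-1}z(t-).
\end{equation}

\subsection{Scenarios}

A \emph{scenario} is a family $\omega=(t_k,x_k)_{k\in J}$, where $J\subseteq\cH$ may be empty, the times $t_k>0$ are distinct, and $x_k>\kappa t_k$. Its path is
\[
s_\omega(t)=\mu t-\sum_{k\in J:\,t_k\leq t}x_kb_k .
\]
Let $z_\omega$ be the regulated path started at $a$. It moves with velocity $\mu$ between claims, and at $t_k$ it jumps from $z$ to $\pi(z-x_kb_k)$. The \emph{margin} of claim $k$ is
\[
\gamma_k=\min_i\big(x_kg_k-R^{-1}z_\omega(t_k-)\big)_i .
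\]
We call $\omega$ \emph{ruinous} if some margin is positive; by \eqref{ss} this is ss-ruin for $s_\omega$. We call $\omega$ \emph{minimal} if it is ruinous and no proper subfamily is. We call it \emph{$(\e,L)$-critical} if $|\gamma_k|\leq\e t_k+L$ for some $k$.

\begin{Lemma}\label{Lem:stab} There is a constant $C_1$ such that the following holds for all small $\e\geq0$ and all $L>0$. Let $s$ be an input with $|s(t)-s_\omega(t)|\leq\e t+L$ for all $t$.

(i) If $\gamma_k>C_1(\e t_k+L)$ for some $k$, then ss-ruin occurs for $s$.

(ii) If ruin occurs for $s$ and $|a|>C_1L$, then $\gamma_k\geq-C_1(\e t_k+L)$ for some $k$.

\noindent Moreover, a minimal scenario with a claim of size at most $N$ is $(0,CN)$-critical.
\end{Lemma}
\proof By Theorem~\ref{Th:sp}(iii), replacing $s_\omega$ by $s$ changes both sides of the inequality in \eqref{ss} at $t_k$ by at most $C(\e t_k+L)$. This gives (i).

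If $s$ is ruined at $t$, then $R^{-1}z_\omega(t)\leq C(\e t+L)\1$. Let $t'$ be the last claim time of $\omega$ in $[0,t]$, or $0$ if there is none. Since $z_\omega(t)=z_\omega(t')+\mu(t-t')$ and $\e$ is small, $R^{-1}z_\omega(t')\leq C(\e t'+L)\1$. The assumption on $|a|$ excludes $t'=0$. So $t'=t_k$ for some $k$, and (ii) follows from $R^{-1}z_\omega(t_k)\geq R^{-1}z_\omega(t_k-)-x_kg_k$.

Finally, deleting a claim of size at most $N$ from a minimal scenario moves the path by at most $CN$ and prevents ss-ruin. By (i), all margins of the original scenario are at most $CN$. One of them is positive. \qed

For sizes $x=(x_k)_{k\in J}$ define
\begin{equation}\label{sigma}
\sigma_J(x)=\min_i\Big(\sum_{k\in J}x_kg_k-\hat a\Big)_i,\qquad
\ell_J(x)=\Big(\sigma_J(x)\wedge\min_{k\in J}x_k\Big)^+ .
\end{equation}
Thus $\sigma_J$ is the margin obtained if all the claims arrive together at time $0$. Put $\alpha_0=\min_i(R^{-1}\mu)_i>0$.

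\begin{Lemma}\label{Lem:margin} Let $\omega=(t_l,x_l)_{l\in J}$ be a scenario whose last claim is $k$.

(i) $\gamma_k\leq\sigma_J(x)-\alpha_0t_k$. Increasing $t_k$ by $u$ decreases $\gamma_k$ by at least $\alpha_0u$.

(ii) There is a constant $\alpha_1\in(0,1/\kappa)$ such that $\gamma_k\geq\alpha_1\ell_J(x)$ whenever $k\in\cC$ and $t_k\leq\alpha_1\ell_J(x)$.
\end{Lemma}
\proof The pushing part is nonnegative, so $R^{-1}z_\omega(t_k-)\geq\hat a+t_kR^{-1}\mu-\sum_{l\neq k}x_lg_l$. Delaying the last claim by $u$ adds $u\mu$ to $z_\omega(t_k-)$. This proves (i).

For (ii), write $\ell=\ell_J(x)$ and choose $\alpha\in(0,1]$ with $\alpha g_l\leq\1$ for all $l$. Let $x'$ be $x$ with $x_k$ replaced by $x_k-\alpha\ell\geq0$. Then $\sum_lx'_lg_l\geq\hat a$. Let $(y',z')$ solve the Skorokhod problem for the claims $(t_l,x'_l)$ with no drift. As $\pi$ is order preserving, $z'$ is nonincreasing. So $(y'(t))_i>0$ implies $(z'(t))_i=0$. Hence $(y'(t_k),z'(t_k))$ solves an LCP, and
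\[
z'(t_k)=\pi\Big(a-\sum_lx'_lb_l\Big)=0 .
\]
It follows that $R^{-1}z'(t_k-)\leq x'_kg_k$. By Theorem~\ref{Th:sp}(iii), $|z_\omega(t_k-)-z'(t_k-)|\leq Ct_k$. Therefore $\gamma_k\geq\alpha\ell\min_i(g_k)_i-Ct_k$, and $g_k\gg0$ gives the claim. \qed

\subsection{Storage network}

Fix $u_1,\dots,u_n\in\R^d$, with partial sums $s_j$. The storage network of \cite{Ra2014} reads these increments backwards. It is defined by $w_0=v_0=0$ and
\[
w_j=w_{j-1}-R^{-1}u_{n+1-j}+R^{-1}\Delta v_j,\qquad w_j\geq0,\quad\Delta v_j\geq0,\quad\langle w_j,\Delta v_j\rangle=0 .
\]
Multiplying by $R$ turns each step into an LCP for $R$, so the solution is unique. Let $y_j$ be the pushing part of the insurance network with input $s$ and capital $0$.

\begin{Proposition}\label{Prop:dual} Assume (H1). For $0\leq j\leq n$,
\begin{equation}\label{sandwich}
-R^{-1}s_j\;\leq\;w_n-w_{n-j}\;\leq\;y_j\;\leq\;R^{-1}\max_{0\leq l\leq j}(-s_l).
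\end{equation}
If ss-ruin from capital $a$ occurs by time $n$, then $w_n\gg\hat a$.
\end{Proposition}
\proof Put $f_j=w_n-w_{n-j}$, so that $Rf_j=-s_j+v_n-v_{n-j}$. The first inequality follows, and the third is Theorem~\ref{Th:sp}(iv).

For the second, fix $i$ and $j$. Let $j'$ be the least $l\in\{0,\dots,j\}$ with $(w_{n-l})_i=0$, or $j'=j$ if there is none. Then $(f_j)_i\leq(f_{j'})_i$ and $(v_n-v_{n-j'})_i=0$. Using also $s_{j'}+Ry_{j'}\geq0$, we get
\[
(f_j)_i\leq(-s_{j'}+P^tf_{j'})_i,\qquad (y_j)_i\geq(y_{j'})_i\geq(-s_{j'}+P^ty_{j'})_i .
\]
So the vector $e=\max_{0\leq j\leq n}(f_j-y_j)\geq0$ satisfies $e\leq P^te$. By (H1), $e=0$.

Finally, ss-ruin at time $j$ implies $-R^{-1}s_j\gg\hat a$, and $w_n\geq f_j\geq-R^{-1}s_j$. \qed

\section{Stochastic setup}

Let $S_n=U_1+\dots+U_n$. Denote by $\psi(a)$ and $\bar\psi(a)$ the probabilities of ss-ruin and of ruin, respectively, at some $n\geq1$, from capital $a$. Thus $\psi\leq\bar\psi$. We assume (H1)--(H5) unless stated otherwise.

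\subsection{A measure on scenarios}

Let $\nu$ be the measure which, on scenarios with source set $J$, equals
\[
\prod_{k\in J}\1\{x_k>\kappa t_k\}\,p_k\,dt_k\,F_k(dx_k).
\]
It is finite because the claims have finite means. The right side of \eqref{intro} is
\[
\Lambda(a)=\nu\{\omega:\omega\mbox{ is minimal for capital }a\}.
\]
The scenarios with a single claim contribute
\begin{equation}\label{L1}
\Lambda_1(a)=\sum_{k\in\cC}p_k\int_0^\iy\Fb_k\Big(\max_i\frac{(R^{-1}(a+\mu t))_i}{(g_k)_i}\Big)dt .
\end{equation}
Let $\xi_k$, $k\in\cH$, be independent with laws $F_k$. Inside expectations, $\sigma_J$ and $\ell_J$ denote \eqref{sigma} evaluated at $\xi$. Errors will be measured against
\[
H(a)=\sum_{\varnothing\neq J\subseteq\cH}\E\big[\ell_J^{|J|}\big]\in(0,\iy).
\]

\begin{Lemma}\label{Lem:H} Let $\varnothing\neq J\subseteq\cH$.

(i) $\E\prod_{k\in J}\big((1+\xi_k)\wedge\sigma_J^+\big)\leq CH(a)$.

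(ii) For each fixed $N$, $\P(\sigma_J\geq-N)=o(H(a))$ as $a\to\iy$.
\end{Lemma}
\proof (i) Choose $\alpha\in(0,\frac12]$ with $\alpha\sum_{k\in\cH}g_k\leq\frac12\1$. On $\{\sigma_J>0\}$ let $J'=\{k\in J:\xi_k\geq\alpha\sigma_J\}$. Then $\sigma_{J'}\geq\sigma_J/2>0$, so $J'\neq\varnothing$ and $\ell_{J'}\geq\alpha\sigma_J$. The product is therefore at most
\[
C\sum_{\varnothing\neq J'\subseteq J}\ell_{J'}^{|J'|}\prod_{k\in J\setminus J'}(1+\xi_k).
\]
Take expectations and use independence.

(ii) Consider the coordinate in $\cI$ at which $\|a\|$ is attained. For large $\|a\|$, it shows that $\sigma_J\geq-N$ forces $\xi_k\geq\|a\|/C$ for some $k\in J\cap\cC$. Fix such a $k$ and condition on the other claims. The event $\{\sigma_J\geq-N,\ \xi_k\geq\|a\|/C\}$ then has the form $\{\xi_k\geq z\}$ with $z\geq\|a\|/C$, and on it $\sigma_J\geq(\xi_k-z)/C-N$. Hence the product in (i) is at least $(\xi_k-z-N')^+/C$, where $N'$ is a constant depending on $N$. Since $F_k^I$ is long tailed,
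\[
\P(\xi_k\geq z)\leq\int_{z-1}^z\Fb_k(u)\,du=o\big(\E(\xi_k-z-N')^+\big),\qquad z\to\iy .
\]
Integrate over the other claims and apply (i). \qed

\begin{Lemma}\label{Lem:crit} For $0<\e\leq\alpha_0/4$ and fixed $L$,
\[
\nu\{\omega\mbox{ is }(\e,L)\mbox{-critical}\}\leq(C\e+o(1))H(a),\qquad a\to\iy .
\]
For fixed $N$, the minimal scenarios with a claim of size at most $N$ have measure $o(H(a))$.
\end{Lemma}
\proof Suppose $|\gamma_k|\leq\e t_k+L$. Claims after $t_k$ do not affect $\gamma_k$, and integrating them out costs a constant factor. So we may fix the source set $J$ and assume that $k$ is the last claim.

If $t_k\leq L/\e$, then all times are bounded, and $\sigma_J\geq-2L$ by Lemma~\ref{Lem:margin}(i). By Lemma~\ref{Lem:H}(ii) these scenarios have measure $o(H(a))$.

If $t_k>L/\e$, then $|\gamma_k|\leq2\e t_k$, and Lemma~\ref{Lem:margin}(i) gives $t_k\leq2\sigma_J/\alpha_0$. As also $t_l<x_l/\kappa$, we obtain
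\[
t_l\leq C(x_l\wedge\sigma_J^+)\quad(l\in J),\qquad|\gamma_k|\leq C\e(x_k\wedge\sigma_J^+).
\]
Fix all the sizes, and all the times except $t_k$. By the second part of Lemma~\ref{Lem:margin}(i), the last inequality confines $t_k$ to an interval of length $C\e(x_k\wedge\sigma_J^+)$. So the admissible times have Lebesgue measure at most $C\e\prod_{l\in J}(x_l\wedge\sigma^+_J)$. Now apply Lemma~\ref{Lem:H}(i).

The last assertion follows from Lemma~\ref{Lem:stab}, since $\e$ is arbitrary. \qed

\subsection{At most one large claim from each source}

Ruin does not depend on the clock. We therefore place the steps $U_n$ at the points of an independent Poisson process of rate one, and write $S(t)$ for the resulting path. We say that the walk \emph{follows} $\omega$ with tolerance $(\e,L)$ if each $(t_k,x_k)$ in $\omega$ is an actual claim from source $k$, and $|S(t)-s_\omega(t)|\leq\e t+L$ for all $t\geq0$.

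\begin{Lemma}\label{Lem:mecke} Let $B$ be a measurable set of scenarios.

(i) The probability that some $\omega\in B$ consists of actual claims is at most $\nu(B)$.

(ii) For small $\e>0$ and any $\delta>0$ there are $L$ and $N$, not depending on $B$, with the following property. If all claims in the scenarios of $B$ exceed $N$, then with probability at least $(1-\delta)\nu(B)$ the walk follows some $\omega\in B$ with tolerance $(\e,L)$.
\end{Lemma}
\proof The multivariate Mecke formula \cite[Theorem 4.4]{LP2018} evaluates an expected sum over tuples of distinct Poisson points by inserting the points into the process and integrating against the intensity. So the expected number of $\omega\in B$ made of actual claims is $\nu(B)$, which proves (i). Likewise, the expected number of $\omega\in B$ which are followed is
\[
\int_B\P\Big(\Big|S(t)-\mu t+c\sum_{k:\,t_k\leq t}A'_k\Big|\leq\e t+L\mbox{ for all }t\Big)\,\nu(d\omega),
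\]
where the $A'_k$ are independent copies of $A_1$. By the strong law of large numbers, the integrand is at least $1-\delta$ for large $L$, uniformly in $\omega$.

It remains to see that at most one $\omega\in B$ is followed. If two are, some claim $(t,x)$, from a source $k$ say, belongs to only one of them. Comparing the jumps of their paths at $t$ gives $x|b_k|\leq4(\e t+L)\leq4\e x/\kappa+4L$. This is impossible when $\e$ is small and $x>N$ with $N$ large. \qed

For $k\in\cH$ let $X_{k,1},X_{k,2},\dots$ be the successive claims from source $k$. Put $\theta_k=2\kappa/p_k$ and
\[
M_k(T)=\sup_{0\leq j\leq T}\ \sum_{i=1}^j(X_{k,i}-m_k-\theta_k).
\]
We use the horizon $T=\iy$ for $k\in\cC$, and then write $M_k$. We use the horizons $T=1,2,\dots$ for $k\in\cD$. The one dimensional input is
\begin{equation}\label{VK}
\P(M_k(T)\geq z)\sim\int_0^T\Fb_k(z+\theta_kt)\,dt,\qquad z\to\iy,\mbox{ uniformly in }T.
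\end{equation}
For $T=\iy$ and subexponential $F_k^I$ this is Veraverbeke's theorem \cite{V1977}. For finite $T$ and strongly subexponential $F_k$ it is Korshunov's theorem \cite{K2002}. Both are proved in \cite[Chapter 5]{FKZ2013}. By long tailedness, a fixed shift of $z$ does not change the right side asymptotically, again uniformly in $T$.

Call source $k$ \emph{$(\e,L)$-tame} if $|\sum_{i\leq j}(X_{k,i}-m_k)|\leq\e j+L$ for all $j$, possibly after one \emph{exceptional} claim $X_{k,j^*}>\theta_kj^*$ has been replaced by $m_k$. The next lemma is a form of the principle of a single big jump. Its proof is the usual law of large numbers argument; compare \cite{AK1996,Z2004}.

\begin{Lemma}\label{Lem:tame} For $\e,\delta>0$ there is $L$ such that, for all $k\in\cH$, all $z\geq0$ and all the above horizons,
\[
\P\big(M_k(T)\geq z,\ k\mbox{ is not }(\e,L)\mbox{-tame}\big)\leq\delta\,\P(M_k(T)\geq z).
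\]
\end{Lemma}
\proof Drop the index $k$. Take $\e'\leq\e\wedge\theta$ and $\delta'>0$ with $(1-\delta')\theta/(\theta+\e')>1-\delta$. Let $B_j$ be the event that, with $X_j$ replaced by $m$, the $i$-th centred partial sum is at most $\e'i+L'$ in absolute value for every $i$. It is independent of $X_j$. For large $L'$ we have $\P(B_j)\geq1-\delta'$ for all $j$.

For $z>L'$ the events
\[
B_j\cap\{X_j>z+m+L'+(\theta+\e')j\},\qquad 1\leq j\leq T,
\]
are disjoint, because $X_j\leq m+2(\e'j+L')$ on $B_i$ for $i\neq j$. Each implies $M(T)\geq z$ and $(\e,L')$-tameness. With $L''=m+L'+\theta+\e'$, their total probability is at least
\[
(1-\delta')\frac{\theta}{\theta+\e'}\int_0^T\Fb(z+L''+\theta t)\,dt .
\]
By \eqref{VK} the assertion holds for all $L\geq L'$ and all $z$ beyond some $z_0$. For $z\leq z_0$, the probability $\P(M(T)\geq z)$ is bounded below, while the probability of not being tame tends to $0$ as $L\to\iy$. \qed

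Let $\eta_k$, $k\in\cC$, be independent with laws $F_k^I$. By \eqref{VK}, for all $z\geq0$,
\begin{equation}\label{tails}
\P(M_k\geq z)\leq C\,\P(\eta_k\geq z),\qquad\P(M_l(T)\geq z)\leq CT\,\P(\xi_l\geq z)
\end{equation}
for $k\in\cC$ and $l\in\cD$. Consider the event that independent variables lie in a closed increasing set. Given all the variables but one, it asks the remaining one to reach a threshold. So \eqref{tails} and Lemma~\ref{Lem:tame} can be applied to such an event one source at a time.

\begin{Proposition}\label{Prop:follow} For $\e,\delta>0$ there is $L$ such that, for all $a$,
\[
\P\big(\mbox{ruin occurs and no scenario is followed with tolerance }(\e,L)\big)\leq\delta H(a).
\]
\end{Proposition}
\proof \emph{Step 1: enclosing events.} By the \emph{frame} we mean the Poisson times, the $A_n$, the $K_n$ and the light claims. The frame and the sequences $(X_{k,j})_{j\geq1}$, $k\in\cH$, are mutually independent.

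Let $S^0$ be the walk in which every claim from a heavy source $k$ is replaced by $m_k+\theta_k$. By \eqref{kappa} its mean step $\mu^0=\mu-2\kappa\sum_{k\in\cH}b_k$ satisfies $\mu^0\gg\alpha_2\1$ for some $\alpha_2>0$. The negative parts of its steps have an exponential moment. By Lundberg's inequality, so does $M_0=\sup_{n\geq0}\max_i(\alpha_2n-(S^0_n)_i)$. We have
\begin{equation}\label{enc}
-S_n\leq\sum_{k\in\cC}M_kb_k+\sum_{l\in\cD}M_l(n)b_l+(M_0-\alpha_2n)\1 .
\end{equation}
Put $g_0=R^{-1}\1$ and choose $\alpha>0$ with $\alpha(\1+\sum_{l\in\cD}g_l)\leq\frac12\alpha_2g_0$. Define
\[
E_0=\Big\{\sum_{k\in\cC}M_kg_k+M_0g_0\geq\hat a\Big\}.
\]
For $T\in\{1,2,4,\dots\}$ and $\varnothing\neq J\subseteq\cD$, let $E_{T,J}$ be the event that $M_l(T)\geq\alpha T$ for all $l\in J$ and
\[
\sum_{k\in\cC}M_kg_k+\sum_{l\in J}M_l(T)g_l+M_0g_0\geq\hat a+\alpha T\1 .
\]
Ruin at step $n$ implies $-R^{-1}S_n\geq\hat a$. Take $T$ with $T/2<n\leq T$, and $J=\{l\in\cD:M_l(T)\geq\alpha T\}$. By \eqref{enc}, $E_{T,J}$ occurs if $J\neq\varnothing$, and $E_0$ occurs otherwise.

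\emph{Step 2: their total probability.} Let $E$ be one of these events, and let $E^\circ$ be the same event without the term $M_0g_0$. Fix $k\in\cC$. Since $M_k$ is long tailed, for each $\lambda>0$ there is $C_\lambda$ with
\begin{equation}\label{potter}
\P(M_k\geq z-u)\leq C_\lambda e^{\lambda u}\,\P(M_k\geq z),\qquad z\in\R,\ u\geq0 .
\end{equation}
As $g_0\leq Cg_k$, conditioning on everything but $M_k$ gives
\begin{equation}\label{frame}
\P(E\mid\mbox{frame})\leq Ce^{\lambda_0M_0}\,\P(E^\circ),
\end{equation}
where $\lambda_0>0$ is chosen so that $\E e^{\lambda_0M_0}<\iy$.

The law of $\eta_k$ is the image of $m_k^{-1}\1\{0\leq t\leq x\}\,dt\,F_k(dx)$ under $(t,x)\mapsto x-t$. Since $g_k\gg0$ for $k\in\cC$, the inequality $\sum_{k\in\cC}(x_k-t_k)g_k\geq\hat a$ forces each $t_k\leq C\sigma_\cC(x)$. So \eqref{tails} and Lemma~\ref{Lem:H}(i) give
\begin{equation}\label{E0}
\P(E_0^\circ)\leq C\,\P\Big(\sum_{k\in\cC}\eta_kg_k\geq\hat a\Big)\leq C\,\E\prod_{k\in\cC}(\xi_k\wedge\sigma_\cC^+)\leq CH(a).
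\end{equation}
In the same way, with $\sigma=\sigma_{\cC\cup J}$,
\[
\P(E^\circ_{T,J})\leq CT^{|J|}\,\E\Big[\prod_{k\in\cC}(\xi_k\wedge\sigma);\ \sigma\wedge\min_{l\in J}\xi_l\geq\alpha T\Big].
\]
The sum of $T^{|J|}$ over the dyadic $T$ allowed in this expectation is at most $C\prod_{l\in J}(\xi_l\wedge\sigma^+)$. Lemma~\ref{Lem:H}(i) now gives
\begin{equation}\label{sumE}
\sum_E\P(E^\circ)\leq CH(a).
\end{equation}

\emph{Step 3: typical behaviour.} Let $N_k(t)$ count the claims from source $k$ up to time $t$, and let $\e',\delta'>0$ be small. Call the frame regular if $|S^0(t)-\mu^0t|$ and all the $|N_k(t)-p_kt|$ are at most $\e't+L'$ for all $t$. By \eqref{frame}, the strong law and dominated convergence,
\[
\P(E,\mbox{ the frame is not regular})\leq\delta'\,\P(E^\circ)
\]
for all large $L'$, uniformly in $E$ and $a$. By Lemma~\ref{Lem:tame} and \eqref{frame}, for large $L'$ and each $k\in\cH$ we also have
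\[
\P(E,\ k\mbox{ is not }(\e',L')\mbox{-tame})\leq\delta'\,\P(E)\leq C\delta'\,\P(E^\circ).
\]
By \eqref{sumE}, these events have total probability at most $C\delta'H(a)$.

Suppose the frame is regular and all heavy sources are tame. In the identity
\[
S(t)=S^0(t)+\sum_{k\in\cH}\theta_kN_k(t)b_k-\sum_{k\in\cH}b_k\sum_{i\leq N_k(t)}(X_{k,i}-m_k),
\]
the right side is then within $C(\e't+L')$ of $\mu t$ minus the exceptional claims up to time $t$. An exceptional claim $(t,x)$ satisfies $x>\theta_kN_k(t)\geq\frac32\kappa t-CL'$. So either $x>\kappa t$, or $x\leq CL'$ and the claim can be absorbed in the error. Thus the walk follows a scenario with tolerance $(C\e',CL')$. Choose $\e'$ and $\delta'$ small enough. \qed

\subsection{Asymptotics of the ruin probability}

\begin{Theorem}\label{Th:main} Assume (H1)--(H5), and let $\kappa$ satisfy \eqref{kappa}. Then, as $\|a\|\to\iy$,
\[
\psi(a)\sim\bar\psi(a)\sim\Lambda(a)\qquad\mbox{and}\qquad\psi(a)\asymp H(a).
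\]
If $P$ is irreducible, this holds as $|a|\to\iy$ in $\R^d_+$.
\end{Theorem}
\proof We first show that
\begin{equation}\label{lowH}
\psi(a)\geq H(a)/C\quad\mbox{for large }\|a\|.
\end{equation}
Fix a small $\e\leq1/(2C_1)$, and take $L,N$ from Lemma~\ref{Lem:mecke}(ii) with $\delta=\frac12$. Put $N'=N\vee(2C_1L/\alpha_1)$. Let $B$ consist of the scenarios with $\ell_J>N'$, with all times at most $\alpha_1\ell_J$, and with a systemic last claim. By Lemmas~\ref{Lem:margin}(ii) and \ref{Lem:stab}(i), a walk following such a scenario suffers ss-ruin. By (H5), $\ell_J>0$ implies that $J$ meets $\cC$. So for given sizes with $\ell_J>N'$, at least a fraction $1/|J|$ of the times in $(0,\alpha_1\ell_J]^J$ yield a scenario in $B$. Hence
\[
\psi(a)\geq\tfrac12\nu(B)\geq\frac1C\sum_J\E\big[\ell_J^{|J|};\ \ell_J>N'\big].
\]
By Lemma~\ref{Lem:H}(ii) the last sum is $(1-o(1))H(a)$. This proves \eqref{lowH}.

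Now let $\e,\delta>0$ be small, and take $L$ from Proposition~\ref{Prop:follow}. Suppose that ruin occurs, that the walk follows $\omega$, and that $\|a\|$ is large. By Lemma~\ref{Lem:stab}(ii), $\omega$ is either ruinous or $(C_1\e,C_1L)$-critical. A ruinous scenario contains a minimal one. So Lemmas~\ref{Lem:mecke}(i) and \ref{Lem:crit} give
\begin{equation}\label{up}
\bar\psi(a)\leq\Lambda(a)+(C\e+\delta+o(1))H(a).
\end{equation}

For the other direction, take $L,N$ from Lemma~\ref{Lem:mecke}(ii). Let $B$ consist of the minimal scenarios which are not $(C_1\e,C_1L)$-critical and whose claims all exceed $N$. A walk following one of them suffers ss-ruin, by Lemma~\ref{Lem:stab}(i). With Lemma~\ref{Lem:crit} we get
\begin{equation}\label{low}
\psi(a)\geq(1-\delta)\nu(B)\geq(1-\delta)\big[\Lambda(a)-(C\e+o(1))H(a)\big].
\end{equation}
Use \eqref{lowH} to bound the errors in \eqref{up} and \eqref{low}. Then let $a\to\iy$, followed by $\e,\delta\to0$. \qed

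{\bf Note:} For $d=q=1$ and $b_1=1$ we have $\Lambda=\Lambda_1$, and the theorem reduces to \eqref{EV}.

\subsection{Weibull claims}

Suppose that $\Fb_k(x)=\exp(-\lambda_kx^\beta)$ for all $k\in\cH$, where $0<\beta<1$ and $\lambda_k>0$. Fix $a$ with $\|a\|>0$ and put
\[
\cP=\Big\{x\in\R_+^{\cH}:\sum_kx_kg_k\geq\hat a\Big\},\qquad Q(x)=\sum_k\lambda_kx_k^\beta,\qquad I(a)=\min_{\cP}Q .
\]
Since $Q$ is strictly concave, its minimizers are vertices of the polyhedron $\cP$. Let $r$ be the largest number of nonzero coordinates of a minimizer.

For a minimizer $x^*$ with support $J$, put $\zeta_k=\beta\lambda_k(x_k^*)^{\beta-1}$ for $k\in J$. Let $\Gamma(x^*)$ be the cone of those $(t,w)\in(0,\iy)^J\times\R^J$ for which the scenario $(ht_k,\,x_k^*+hw_k)_{k\in J}$ is ruinous from capital $a$ for all small $h>0$.

\begin{Theorem}\label{Th:weib} Assume (H1)--(H5), with Weibull claims as above. Then
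\[
\psi(ua)\sim C^*u^{r(1-\beta)}\exp\big(-I(a)u^\beta\big),\qquad u\to\iy,
\]
where, summing over the minimizers whose support $J$ has $r$ elements,
\begin{equation}\label{Cstar}
C^*=\sum_{x^*}\int_{\Gamma(x^*)}\prod_{k\in J}p_k\zeta_ke^{-\zeta_kw_k}\,dw_k\,dt_k\in(0,\iy).
\end{equation}
\end{Theorem}
\proof Write $I=I(a)$, $v=u^{1-\beta}$ and $\phi=v^re^{-Iu^\beta}$. By Theorem~\ref{Th:main} it suffices to evaluate $\Lambda(ua)$.

Near a minimizer $x^*$ the set $\cP$ agrees with a cone, and $Q>I$ on its intersection with a small sphere around $x^*$. Concavity along rays gives $Q(x)-I\geq|x-x^*|/C$ for $x\in\cP$ near $x^*$. (In this proof the constants may depend on $a$.) The terms of $Q$ indexed by the support $J$ are Lipschitz near $x^*$. It follows that
\begin{equation}\label{sharp}
Q(x)-I\geq\frac1C\Big(\sum_{k\in J}|x_k-x_k^*|+\sum_{l\notin J}x_l^\beta\Big),\qquad x\in\cP\mbox{ near }x^*.
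\end{equation}

For a scenario put $\chi_k=x_k-\kappa t_k$, and $\chi_k=0$ for absent sources. A minimal scenario is ruined at its last claim, so \eqref{kappa} shows that $\chi\in u\cP$. Under $\nu$, each $\chi_k$ that is present has density $(p_k/\kappa)\Fb_k$. Given $\chi_k$, the size $x_k$ is distributed as $\xi_k$ conditioned to exceed $\chi_k$. The excess $\kappa t_k$ is therefore tight on the scale $v$ when $\chi_k\asymp u$, and tight when $\chi_k$ is bounded.

The scenarios with $\chi/u\in\cP$ outside a fixed neighbourhood of the minimizers have measure $O(e^{-I'u^\beta})$ for some $I'>I$. By \eqref{sharp}, those with $\chi/u\in\cP$ near $x^*$ have measure $O(v^{|J|}e^{-Iu^\beta})$. Hence $H(ua)\asymp\Lambda(ua)=O(\phi)$, and only minimizers with $|J|=r$ matter. The same estimate shows that, up to an error which is an arbitrarily small multiple of $\phi$ for large $N$, we may require
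\[
t_k\leq Nv,\quad|x_k-ux_k^*|\leq Nv\quad(k\in J),\qquad x_l\leq N\mbox{ for every other claim}.
\]
By Lemma~\ref{Lem:crit}, the minimal scenarios which do contain such another claim have measure $o(\phi)$.

The remaining scenarios have the form $(vt_k,\,ux_k^*+vw_k)_{k\in J}$ with $(t,w)$ bounded. For large $u$ such a scenario is minimal as soon as it is ruinous, since the sizes of any proper subfamily have $Q<Iu^\beta$. By homogeneity, it is ruinous from $ua$ exactly when $(ht_k,\,x_k^*+hw_k)_{k\in J}$ is ruinous from $a$, where $h=u^{-\beta}$. For fixed $(t,w)$ the margins are piecewise linear in $h$, with finitely many pieces. So the indicator of ruin converges to that of $\Gamma(x^*)$. In the variables $(t,w)$, the density of $\nu/\phi$ converges locally uniformly to the integrand in \eqref{Cstar}. Letting $u\to\iy$ and then $N\to\iy$, we get $\Lambda(ua)/\phi\to C^*<\iy$.

Finally, $J$ meets $\cC$ because $\|a\|>0$. So the event $\{\xi_k\geq ux_k^*+v\mbox{ for all }k\in J\}$ implies $\ell_J\geq v/C$. Its probability is at least $e^{-Iu^\beta}/C$. Hence $H(ua)\geq\phi/C$, and $C^*>0$. \qed

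\subsection{Duality}

Let $W_n$ be the storage network started at $0$ and driven by $-R^{-1}U_1,-R^{-1}U_2,\dots$, with reflection matrix $R^{-1}$. Let $Y_\iy$ be the limit of the pushing process of the insurance network with capital $0$. The next result needs no assumption on tails or on the form of the claims.

\begin{Theorem}\label{Th:limit} Assume (H1), and let the $U_n$ be any i.i.d.\ integrable vectors with $\E U_1\gg0$. Then $\{W_n\}$ is tight. If also $\P(U_1\gg0)>0$, then $W_n$ converges in total variation to a random vector $W$ with $\P(W=0)>0$, and
\begin{equation}\label{weak}
\psi(a)\leq\P(W\gg R^{-1}a)\leq\P(Y_\iy\gg R^{-1}a),\qquad a\in\R^d_+ .
\end{equation}
\end{Theorem}
\proof We use the backward construction of Loynes \cite{L1962}. Let $w^{(n)}$ be the storage network of Section 2.3 built from $U_1,\dots,U_n$. Then $w^{(n)}_n$ has the law of $W_n$. By \eqref{sandwich} and the strong law,
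\[
w^{(n)}_n\leq Y_\iy\leq R^{-1}\sup_{l\geq0}(-S_l)<\iy\quad\mbox{a.s.}
\]
This gives tightness.

Suppose $\P(U_1\gg0)>0$. Since $\inf_lS_l$ is finite, starting with enough positive steps shows that $\P(S_l\geq0\mbox{ for all }l)>0$. By the ergodic theorem there is a.s.\ a first $j\geq0$ with $S_{j+l}\geq S_j$ for all $l\geq0$. For $n\geq j$, apply \eqref{sandwich} to $U_{j+1},\dots,U_n$. This gives $w^{(n)}_{n-j}=0$. So $w^{(n)}_n$ takes the same value $W$ for all $n\geq j$, and $W=0$ if $j=0$. Convergence in total variation follows, and Proposition~\ref{Prop:dual} gives \eqref{weak}. \qed

Under (H2), the condition $\P(U_1\gg0)>0$ holds whenever $A_1$ is unbounded. For $d=1$ the three terms of \eqref{weak} are equal.

\begin{Theorem}\label{Th:dual} Assume (H1)--(H5), that $P$ is irreducible, and that $\P(U_1\gg0)>0$. Let $B_a=\{\sum_{k\in\cC}\eta_kg_k\geq R^{-1}a\}$.

(i) As $|a|\to\iy$,
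\[
\psi(a)\asymp\P(W\gg R^{-1}a)\asymp\P(Y_\iy\gg R^{-1}a)\asymp\P(B_a).
\]

(ii) Let $|a|\to\iy$ along a sequence such that
\begin{equation}\label{SJ}
\lim_{N\to\iy}\limsup_a\ \P(\mbox{at least two of the }\eta_k\mbox{ are}\geq N\mid B_a)=0 .
\end{equation}
Then $\psi(a)\sim\P(W\gg R^{-1}a)\sim\Lambda_1(a)$ along this sequence.

(iii) Condition \eqref{SJ} holds along every sequence if $\P(\eta_k>2x)\asymp\P(\eta_k>x)$ for all $k\in\cC$, in particular for regularly varying claims. In the setting of Theorem~\ref{Th:weib} it holds along the ray $ua$ if $r=1$.
\end{Theorem}
\proof (i) Here $\cD=\varnothing$. By \eqref{sandwich} and \eqref{enc}, $\{Y_\iy\gg\hat a\}\subseteq E_0$. By \eqref{frame} and \eqref{E0},
\[
\P(Y_\iy\gg\hat a)\leq C\,\P(B_a)\leq CH(a).
\]
Combine this with \eqref{weak} and \eqref{lowH}.

(ii) Take $W$ as constructed in the last proof, so that $\{W\gg\hat a\}\subseteq E_0$. Fix small $\e,\delta>0$. The event that $E_0$ occurs and two of the $M_k$ are at least $N$ is increasing in the $M_k$. The argument for \eqref{frame} and \eqref{E0} bounds its probability by
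\[
C\,\P(B_a,\mbox{ at least two of the }\eta_k\mbox{ are}\geq N).
\]
By \eqref{SJ}, we can fix $N$ so that this is eventually at most $\delta H(a)$.

On the rest of $E_0$ there is a source $k$ with
\begin{equation}\label{onek}
M_k\geq z_k-C(N+M_0),\qquad\mbox{where }z_k=\max_i\,(\hat a)_i/(g_k)_i .
\end{equation}
We have $\P(M_k\geq z_k)\leq CH(a)$ by \eqref{E0}. The event \eqref{onek} is independent of the claims of the other heavy sources, and these obey the strong law with no exceptional claim. So \eqref{potter} and Step 3 of the proof of Proposition~\ref{Prop:follow} apply to \eqref{onek}, with exceptional claims allowed for source $k$ only. We conclude that, for large $L$ and outside an event of probability $2\delta H(a)$, on $\{W\gg\hat a\}$ the walk follows a scenario with at most one claim, with tolerance $(\e,L)$.

We may assume $\e\1\leq\mu$. Then $-S\leq L\1$ until that claim occurs. By irreducibility, all coordinates of $\hat a$ tend to infinity. So for large $|a|$, \eqref{sandwich} shows that the scenario is not empty. Let its claim be $(t,x)$, from source $k$ and at step $j$. Take $n\geq j$ so large that $w^{(n)}_n=W$.

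For $l<j$, \eqref{sandwich} gives $w^{(n)}_{n-l}\geq W-CL\1\gg0$. So there is no pushing in the last $j$ steps, and
\[
W=w^{(n)}_{n-j}-R^{-1}S_j .
\]
Applying \eqref{sandwich} to $U_{j+1},\dots,U_n$, we get
\[
w^{(n)}_{n-j}\leq R^{-1}\sup_{t'\geq t}\big(S(t)-S(t')\big)\leq C(\e t+L)\1 .
\]
Therefore $\hat a\ll xg_k-tR^{-1}\mu+C(\e t+L)\1$. This says that the scenario is ruinous or $(C\e,CL)$-critical. By Lemmas~\ref{Lem:mecke}(i) and \ref{Lem:crit},
\[
\P(W\gg\hat a)\leq\Lambda_1(a)+(C\e+2\delta+o(1))H(a).
\]
Since $\Lambda_1\leq\Lambda\sim\psi\leq\P(W\gg\hat a)$ and $H\asymp\psi$, assertion (ii) follows.

(iii) On $B_a$ some $\eta_k$ is at least $|a|/C$. So the probability that $B_a$ occurs with two of the $\eta_k$ at least $N$ is at most $\sum_{k\neq l}\P(\eta_k\geq|a|/C)\,\P(\eta_l\geq N)$. On the other hand, $\P(B_a)\geq\max_k\P(\eta_k\geq C|a|)$. This proves the first statement. In the Weibull case $B_{ua}=\{\eta\in u\cP\}$, and $\eta$ has density proportional to $e^{-Q}$. So given $B_{ua}$, the vector $\eta/u$ concentrates near the minimizers. By \eqref{sharp}, the coordinates of $\eta$ outside the support of the nearby minimizer are tight. For $r=1$ this is \eqref{SJ}. \qed

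\subsection{Examples}

In these examples $q=d$ and $b_k$ is the $k$-th unit vector, so each company has its own claims. We assume (H2) and (H3).

\begin{Example}\label{Ex:two} Two companies with a mutual treaty: {\rm Let $P_{12}=P_{21}=\varrho\in(0,1)$, $p_1=p_2=\frac12$, $\mu=(\mu_0,\mu_0)$ and $\Fb_1(x)=\Fb_2(x)=e^{-x^\beta}$. Take Poisson arrivals and $a=(1,1)$. The vertices of $\cP$ are $(1,1)$, $(1+1/\varrho,0)$ and $(0,1+1/\varrho)$.

If $(1+1/\varrho)^\beta<2$, then $r=1$. By Theorem~\ref{Th:dual},
\[
\psi(ua)\sim\P(W\gg uR^{-1}a)\sim\int_0^\iy\Fb_1\big((1+1/\varrho)(u+\mu_0t)\big)\,dt .
\]

If $(1+1/\varrho)^\beta\geq2$, then $r=2$, with $x^*=(1,1)$ and $\zeta_1=\zeta_2=\beta$. To find $\Gamma(x^*)$, suppose $t_2=t_1+s$ with $s>0$, and put $w=w_1-\mu_0t_1$. In the local coordinates, the first claim leaves Company 1 with $w^-$ and costs Company 2 the amount $\varrho w^+$. A claim on Company 2 ruins the state $z$ when it exceeds $(z)_2+(z)_1/\varrho$. So the condition for ruin is
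\[
w_2>\mu_0t_1+\mu_0(1+1/\varrho)s-\varrho w^++w^-/\varrho .
\]
Integrating over $w_2,t_1,s,w$ and counting both orders of the claims, we find
\[
C^*=\frac12\cdot\frac1{2\beta\mu_0}\cdot\frac{\varrho}{\beta\mu_0(1+\varrho)}\cdot\frac{1+\varrho}{1-\varrho}.
\]
Thus
\[
\psi(ua)\sim\frac{\varrho}{4\beta^2\mu_0^2(1-\varrho)}\,u^{2(1-\beta)}e^{-2u^\beta},
\]
and $\Lambda_1(ua)=o(\psi(ua))$.

In this regime the duality is not exact. By \eqref{sandwich}, $W\gg u\hat a$ as soon as $-R^{-1}S(t)\gg u\hat a$ for some $t$. Take $(t,w)$ in a compact subset of the open cone $\{R^{-1}(w-(t_1\vee t_2)\mu)\gg0\}$. For small $\e$ and large $u$, a walk following $(vt_k,\,u+vw_k)_{k=1,2}$, where $v=u^{1-\beta}$, has this property. Apply Lemma~\ref{Lem:mecke}(ii) and exhaust the cone, using the substitution $w=(t_1\vee t_2)\mu+Ry$ with $y\gg0$. We get
\[
\liminf_{u\to\iy}\frac{\P(W\gg u\hat a)}{u^{2(1-\beta)}e^{-2u^\beta}}\geq\frac14\cdot\frac1{2\beta^2\mu_0^2}\cdot\frac{1-\varrho^2}{(1-\varrho)^2}.
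\]
Consequently
\[
\limsup_{u\to\iy}\frac{\psi(ua)}{\P(W\gg uR^{-1}a)}\leq\frac{2\varrho}{1+\varrho}<1 .
\]
So in this example ruin and storage are asymptotically dual if and only if $(1+1/\varrho)^\beta<2$.}
\end{Example}

\begin{Example} A weak treaty: {\rm Take any $d$, Weibull claims as in Theorem~\ref{Th:weib}, $a\gg0$, and $P=\varrho P_0$ with $P_0$ irreducible. As $\varrho\to0$, the least norm of a point of $\cP$ with a zero coordinate tends to infinity. The only vertex with no zero coordinate is $a$ itself. So for small $\varrho>0$ we have $r=d$ and
\[
\psi(ua)\sim C^*u^{d(1-\beta)}\prod_{k=1}^d\Fb_k\big(u(a)_k\big).
\]
Every company receives its own large claim. Thus the term of \eqref{intro} with the most claims can be the dominant one.}
\end{Example}

\begin{Example} A one way treaty with different tails: {\rm Let $P_{12}=\varrho\in(0,1]$, $P_{21}=0$ and $\mu=(\mu_1,\mu_2)$. Let $\Fb_1(x)=e^{-x^\beta}$ with $0<\beta<1$, and let $F_2$ be a Pareto law with finite mean. Then $\cC=\cI=\{1\}$ and $\cD=\{2\}$. From capital $(u,u)$, a scenario with $t_2<t_1$ is ruinous when
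\[
x_1>u+\mu_1t_1+\varrho^{-1}\big[(u+\mu_2t_2-x_2)^++\mu_2(t_1-t_2)\big].
\]
Fix $\delta\in(0,1)$. A ruinous scenario in which the claim from source 1 is not preceded by a claim $x_2>(1-\delta)u$ needs $x_1-\kappa t_1>(1+\delta)u$. The measure of these scenarios is smaller than $e^{-u^\beta}$ times any power of $u$. For the others, the term $(u+\mu_2t_2-x_2)^+$ is nonnegative, and it vanishes if $x_2>(1+\delta)u$ and $t_2=o(u)$. Integrating over $x_1,t_1,t_2$ and letting $\delta\to0$, we obtain from Theorem~\ref{Th:main}
\[
\psi\big((u,u)\big)\sim\frac{p_1p_2}{\beta^2\mu_1(\mu_1+\mu_2/\varrho)}\,u^{2(1-\beta)}e^{-u^\beta}\,\Fb_2(u).
\]
The Pareto law enters through its tail, and not through its integrated tail as in \eqref{EV}. Its large claim has to precede the Weibull claim, which arrives within a time of order $u^{1-\beta}$.}
\end{Example}

\end{document}
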